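# The Exact Price of Unknown Distributions in Submatrix Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $m\times n$ submatrix with IID entries from $P$ is hidden in an $M\times N$ matrix whose other entries are IID from $Q$, where $m,n\to\infty$ and $\max(m,n)=o(\min(M,N))$. We ask what it costs, for exact recovery, not to know $(m,n,P,Q)$. We give an explicit necessary condition, valid for all $P$ and $Q$, for an oracle that knows them. We then construct one rank-based estimator that succeeds whenever this condition holds with a fixed margin, under a bounded-variation assumption. The assumption covers every fixed pair with finite Kullback–Leibler divergence, and one-parameter exponential families on compact parameter ranges. Next we let $P$ range over an arbitrary class, with $Q$ known and likelihood ratios tending uniformly to 1, and find the exact minimax threshold. It is the oracle threshold with two corrections, one for coding redundancy and one for density estimation risk. In that setting, for Sobolev classes and nearly square submatrices of polynomial size, adaptation is free exactly when the smoothness is at least $1/2$. The estimators are not computationally efficient.

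## 1 Introduction

A scan statistic looks for the submatrix with the largest sum. Summing is the right operation when the anomaly is a shift in Gaussian noise. In biclustering applications, however, the noise distribution and the nature of the anomaly are rarely better known than its size. This paper determines the cost of that ignorance.

### 1.1 Submatrix localization

We observe an $M\times N$ matrix $\mathbf X$ with independent entries,
$$X_{ij}\sim P\ \text{ if }(i,j)\in S^*=I^*\times J^*,\qquad X_{ij}\sim Q\ \text{ otherwise},\tag{1}$$
where $|I^*|=m$ and $|J^*|=n$. Throughout,
$$m,n\to\infty,\qquad \frac{\max(m,n)}{\min(M,N)}\to0,\tag{2}$$
and $P,Q$ may change along the sequence. An estimator is *strongly consistent* if it returns $S^*$ with probability tending to one, uniformly over the position of $S^*$.

Put $h=m\log(M/m)+n\log(N/n)$ and
$$\theta_{\rm glob}=\sqrt{\frac{2h}{mn}},\qquad \theta_{\rm loc}=\max\Big\{\frac{\sqrt{2\log M}+\sqrt{2\log m}}{\sqrt n},\ \frac{\sqrt{2\log N}+\sqrt{2\log n}}{\sqrt m}\Big\}.\tag{3}$$
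For $Q=\mathcal N(0,1)$, $P=\mathcal N(\theta,1)$ and known size, Butucea, Ingster and Suslina (2015) proved that $\theta_0=\max(\theta_{\rm glob},\theta_{\rm loc})$ is the *threshold*. This means that a strongly consistent estimator exists if $\liminf\theta/\theta_0>1$, and none exists if $\limsup\theta/\theta_0<1$.

Liu and Arias-Castro (2019) removed the knowledge of the size with a multiscale scan, whose guarantee loses a constant factor. For exponential families they obtained upper and lower bounds that differ by a constant, and they asked for the tight bound. We answer that question as a special case of a broader one.

**Contribution 1 (When adaptation is free).** We prove a lower bound for the oracle that holds for arbitrary $P$ and $Q$. Under the regularity condition (V) of Section 3.1, one estimator attains it, constant included, using only the ranks of the entries.

**Contribution 2 (The price when it is not).** For known $Q$ and any class of alternatives whose likelihood ratios tend uniformly to 1, we determine the exact minimax threshold. The two terms in (3) are affected differently. Finding the submatrix costs the redundancy of the class, while classifying its last rows and columns costs the risk of estimating $P$ from $mn$ observations.

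### 1.2 More related work

The closest work is that of Hajek, Wu and Xu (2017). They find the recovery thresholds for a principal submatrix when the size, $P$ and $Q$ are known, under a regularity assumption on the likelihood ratio. Our condition (6) is the rectangular counterpart of theirs. We also borrow their scheme of approximate recovery followed by voting on withheld rows. Hajek, Wu and Xu (2018) treat Gaussian rectangles.

Distribution-free methods for *detecting* a submatrix appear in Arias-Castro and Liu (2017) and Liu and Guo (2018). The sharp results of Knight and Chhor (2026) and Goswami and Mukherjee (2026) concern Gaussian detection. In block models with communities of linear size, Abbe and Sandon (2015) adapt to unknown parameters, and Xu, Jog and Loh (2020) adapt to smooth weight densities. We know of no earlier sharp localization threshold for a nonparametric class.

Our proofs use the tilting argument of Shannon, Gallager and Berlekamp (1967), the chain rule for Bayes mixtures as in Yang and Barron (1999), and permutation e-values as in Wang and Ramdas (2022). Lemma 2 is modeled on the derivation of hypercontractivity in Gross (1975).

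### 1.3 Content

Section 2 defines the estimator, Section 3 states the results, Section 4 proves them, and Section 5 lists open questions.

We write $Pw=\int w\,dP$ and $d^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $d^2(P,Q)\le \mathrm{KL}(P\|Q)$. The number $x$ clipped to $[-H,H]$ is $[x]_H$. "Whp" means with probability tending to one. By (2), both $m+n$ and $\sqrt{mn}$ are $o(h)$.

## 2 The rank scan estimator

The entries are real, and ties are broken at random. Fix $\alpha\in(0,1)$. The estimator scans jointly over submatrices and score functions, and then tests each row with a score learned without that row.

**Algorithm 1.** For all integers $r\ge2$ and $a,b\ge1$, do the following.

1. Assign each row to one of $r$ folds uniformly at random. Set $m'=\lfloor(1+1/r)^a\rfloor$ and $n'=\lfloor(1+1/r)^b\rfloor$.
2. For each fold, let $\mathbf X'$ be the matrix without that fold, and let $\hat Q$ be the empirical distribution of its entries. If $\mathbf X'$ has $m'\times n'$ submatrices, maximize
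$$\mathcal L(S,w)=\sum_{(i,j)\in S}w(X_{ij})-|S|\log\hat Qe^{w}\tag{4}$$
over these submatrices $S$ and over functions $w$ of total variation at most $r$. Call the maximizer $(\hat S,\hat w)$, and let $\hat J$ be the column set of $\hat S$. Take $\hat w$ to be a right-continuous step function with jumps at entries of $\mathbf X'$ and with $\hat Qe^{\hat w}=1$.
3. For each row $i$ of the fold and all $l,H\in\{1,\dots,r\}$, put $\omega=(l/r)[\hat w]_H$ and compute
$$E_i(\hat J,\omega)=\prod_{j\in\hat J}\frac{e^{\omega(X_{ij})}}{N^{-1}\sum_{k=1}^Ne^{\omega(X_{ik})}}.\tag{5}$$
Select row $i$ if $E_i(\hat J,\omega)\ge4Mr^4a^2b^2/\alpha$.

Columns are selected in the same way from the transpose. The estimator $\Phi_{\rm rank}$ is the submatrix formed by all rows and columns selected at least once. Since $E_i\le e^N$, only finitely many $(r,a,b)$ matter.

No comparison between sizes is needed, because a wrong size is unlikely to produce a wrong selection.

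**Proposition 1.** *For all $M,N,m,n,P,Q$, with probability at least $1-\alpha$, every selected row is in $I^*$ and every selected column is in $J^*$.*

*Proof.* A row $i\notin I^*$ is exchangeable and independent of $(\hat J,\omega)$. Averaging (5) over permutations of the row gives at most 1, by Maclaurin's inequality. Apply Markov's inequality and a union bound. Since $\sum_{r\ge2}\sum_{a,b\ge1}r^{-2}a^{-2}b^{-2}<2$, rows and columns each contribute at most $\alpha/2$. ∎

From now on $\alpha=1/\log\min(M,N)$.

## 3 Theoretical properties

### 3.1 Matching the oracle

Let $\kappa=\mathrm{KL}(P\|Q)$ and $\psi(s)=-\log\int(dP)^{1-s}(dQ)^s$. Define
$$\Gamma=\min\Big\{\frac{mn\kappa}{h},\ \sup_{0<s<1}\frac{n\psi(s)}{s\log M+(1-s)\log m},\ \sup_{0<s<1}\frac{m\psi(s)}{s\log N+(1-s)\log n}\Big\}.\tag{6}$$
For a Gaussian shift, $\Gamma=\theta^2/\theta_0^2$.

**Theorem 1 (Lower bound).** *Assume (1) and (2), with $P$ and $Q$ arbitrary. If $\limsup\Gamma<1$, no estimator is strongly consistent, even with knowledge of $(m,n,P,Q)$.*

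By the Donsker–Varadhan formula, $\kappa$ is the supremum of $Pw-\log Qe^w$ over bounded $w$. Our regularity condition asks for a near-maximizer of bounded variation.

**(V)** For every $\gamma>0$ there is $V<\infty$ such that, eventually, some $w$ of total variation at most $V$ satisfies $Pw-\log Qe^w\ge(1-\gamma)\kappa$.

**Theorem 2 (Exact recovery from ranks).** *Assume (1), (2) and (V). If $\liminf\Gamma>1$, then $\Phi_{\rm rank}$ is strongly consistent.*

**Remark 1.** Condition (V) holds for every fixed pair with $0<\kappa<\infty$, because step functions are dense in $L^1(P+Q)$. No ordering or smoothness is needed, so the anomaly may be a change of scale or shape.

It also holds for varying pairs if $g=dP/dQ$ is monotone and
$$\lim_{H\to\infty}\limsup\ \kappa^{-1}\int_{g>e^H}g\log g\,dQ=0.\tag{U}$$
Indeed, for $w=[\log g]_H$, the shortfall $\kappa-Pw+\log Qe^w$ is at most $\int(g\log(g/e^w)-g+e^w)\,dQ$. This is at most the integral in (U) plus $e^{-H}Q(g<e^{-H})$, and the last term is $O(e^{-H}\kappa)$.

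**Corollary 1 (Exponential families).** *Fix $Q$ with mean 0 and variance 1, with $\Lambda(\theta)=\log\int e^{\theta x}dQ$ finite on $[0,\theta_\star)$. Let $dP/dQ=e^{\theta x-\Lambda(\theta)}$, where $0<\theta\le\bar\theta$ for a fixed $\bar\theta<\theta_\star$. Under (2), Theorems 1 and 2 both apply, with*
$$\kappa=\theta\Lambda'(\theta)-\Lambda(\theta),\qquad\psi(s)=(1-s)\Lambda(\theta)-\Lambda((1-s)\theta).$$
*If also $\log(MN)=o(\min(m,n))$, the threshold is $\theta_0$, and $\Phi_{\rm rank}$ attains it.*

### 3.2 An extension to arbitrary classes

Now let $Q$ be known, on any sample space. Let $dP=g\,dQ$, where $g$ is an unknown member of a class $\mathcal G$ of densities. We assume only that
$$\eta:=\sup_{g\in\mathcal G}\|g-1\|_\infty\to0.\tag{7}$$

For a prior $\pi$ on $\mathcal G$, draw $g\sim\pi$ and then $Y_1,Y_2,\dots$ IID from $g\,dQ$. Let $g_t=\mathbb E[g\mid Y_1,\dots,Y_t]$ be the predictive density, and put $\kappa_\pi(t)=\mathbb E\int g_t\log g_t\,dQ$. Define
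$$A(t)=\inf_\pi\frac1t\sum_{u=0}^{t-1}\kappa_\pi(u),\qquad B(t)=\inf_\pi\kappa_\pi(t),\qquad \Gamma_{\mathcal G}(t)=\min\Big\{\frac{2A(t)}{\theta_{\rm glob}^2},\frac{2B(t)}{\theta_{\rm loc}^2}\Big\},$$
with non-integer $t$ rounded down. By Jensen's inequality $\kappa_\pi$ is nondecreasing. Hence $A$ and $B$ are nondecreasing and $A\le B$.

**Theorem 3 (Minimax threshold).** *Assume (1), (2) and (7), with $Q$ known, and fix $\varepsilon\in(0,1)$.*

*(a) If $\liminf\Gamma_{\mathcal G}((1-\varepsilon)mn)>1$, some estimator is strongly consistent uniformly over $\mathcal G$. A single estimator serves any set of sizes over which this condition and (2) hold uniformly.*

*(b) If $\limsup\Gamma_{\mathcal G}((1+\varepsilon)mn)<1$, no estimator is strongly consistent uniformly over $\mathcal G$, even with knowledge of $(m,n)$.*

**Remark 2.** Suppose all members of $\mathcal G$ have the same divergence $\kappa$ from $Q$. Then $\kappa-\kappa_\pi(t)$ is the Bayes risk of estimating $P$ from $t$ observations in Kullback–Leibler loss. Let $\mathrm{Risk}_t$ be its supremum over priors. Let $\mathrm{Red}_t$ be the supremum of the cumulative risk, which is the minimax redundancy (Haussler, 1997). Up to the margins in the theorem, exact recovery is possible if and only if
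$$\kappa-\frac{\mathrm{Red}_{mn}}{mn}>\frac{\theta_{\rm glob}^2}2\qquad\text{and}\qquad\kappa-\mathrm{Risk}_{mn}>\frac{\theta_{\rm loc}^2}2.$$

In the next two corollaries, $Q$ is uniform on $[0,1]$ and $g(x)=1+\sum_{j\ge1}\xi_j\sqrt2\cos(\pi jx)$. Let $\theta_k$ be the smallest $\theta>0$ such that
$$\theta^2-\frac k{mn}\log\Big(1+\frac{mn\theta^2}k\Big)\ge\theta_{\rm glob}^2\qquad\text{and}\qquad\frac{\theta^4}{\theta^2+k/(mn)}\ge\theta_{\rm loc}^2.\tag{8}$$

**Corollary 2 ($k$ unknown coefficients).** *Assume (2), and let $\eta_0\to0$ with $\eta_0\ge\theta_k\log(mn)$. For the class of $g$ with $\xi_j=0$ for $j>k$, $\|\xi\|\ge\theta$ and $\|g-1\|_\infty\le\eta_0$, the threshold is $\theta_k$. In particular, it is asymptotic to $\theta_0$ if and only if $k=o(mn\theta_0^2)$.*

**Corollary 3 (Critical smoothness).** *Assume (2), $m\asymp n$ and $\log(MN)=O(\log n)$. Fix $\beta>0$, and consider the class of $g$ with $\sum j^{2\beta}\xi_j^2\le1$, $\|\xi\|\ge\theta$ and $\|g-1\|_\infty\le1/\log n$. If $\beta\ge1/2$, the threshold is $\theta_0$. If $\beta<1/2$, the smallest $\theta$ allowing uniform strong consistency has order $(n^{-3}\log n)^{\beta/(4\beta+1)}$, which exceeds $\theta_0$ by a power of $n$.*

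Thus Theorem 2 needs some restriction such as (V), whatever the estimator.

## 4 Proofs

### 4.1 Proof of Theorem 1

Suppose a strongly consistent estimator exists, and draw $S^*$ uniformly. Its entropy is $(1+o(1))h$, and its mutual information with $\mathbf X$ is at most $mn\kappa$. Fano's inequality gives $mn\kappa\ge(1-o(1))h$.

For the second term of (6), reveal $J^*$. The Bayes rule keeps the $m$ rows with the largest likelihood ratios on $J^*$, with ties broken at random. Choose a randomized cutoff that an anomalous row misses with probability exactly $1/m$. Some anomalous row misses it with probability at least $1/2$. If an ordinary row passes it at the same time, the rule errs. These events are independent, so whp no ordinary row passes. Eventually, therefore, there is a test $\phi$ with
$$P^n(1-\phi)=1/m,\qquad Q^n\phi\le1/M.$$

We may assume $P$ and $Q$ are not mutually singular. Let $p,q$ be their densities, let $\ell=\log(p/q)$, and let $\mu_s$ have density $e^{\psi(s)}p^{1-s}q^s$. If $\mu_s^n\phi<1/2$ for all $s$, letting $s\to0$ gives $1/m\ge e^{-n\psi(0+)}/2$. If $\mu_s^n\phi>1/2$ for all $s$, then likewise $1/M\ge e^{-n\psi(1-)}/2$. In either case the second term of (6) is at least $1-o(1)$.

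Otherwise, by continuity, $\mu_s^n\phi=1/2$ for some $s$. Write $\psi=\psi(s)$. On the support of $\mu_s$,
$$Z_1:=\log\frac{dP}{d\mu_s}=s\ell-\psi,\qquad Z_2:=\log\frac{dQ}{d\mu_s}=-(1-s)\ell-\psi.$$
Let $L_0$ and $\sigma^2$ be the mean and variance of the sum of $n$ values of $\ell$ under $\mu_s^n$. Chebyshev's inequality and a change of measure give
$$\frac1m\ge\frac14e^{s(L_0-2\sigma)-n\psi},\qquad\frac1M\ge\frac14e^{-(1-s)(L_0+2\sigma)-n\psi}.$$
Eliminating $L_0$,
$$s\log M+(1-s)\log m\le n\psi+4s(1-s)\sigma+\log4.\tag{9}$$

To bound $\sigma$, note that $\mu_se^{Z_i}\le1$ and $z_+^2\le2(e^z-1-z)$. Hence $\mu_s(Z_i)_+^2\le-2\mu_sZ_i$. Also $(1-s)Z_1+sZ_2=-\psi$, and
$$s(1-s)|\ell|\le\psi+\max\{(1-s)(Z_1)_+,\ s(Z_2)_+\}.$$
It follows that $s^2(1-s)^2\sigma^2\le n(2\psi^2+4\psi)$. Since $n$ and the left side of (9) tend to infinity, $n\psi$ is at least $1-o(1)$ times that side. The third term of (6) is symmetric, so $\liminf\Gamma\ge1$. ∎

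### 4.2 Two tools

Let $m'\le m$, $n'\le n$ and $T=m'n'$. For an $m'\times n'$ submatrix $S$, put $\tau_S=|S\cap S^*|/T$. Then
$$\sum_Se^{-(1-\tau_S)h}\le e^{3(m+n)}.\tag{10}$$
Indeed, at most $2^{m+n}\binom M{m'-i}\binom N{n'-j}$ submatrices share $i$ rows and $j$ columns with $S^*$, and they have $\tau_S\le\min(i/m',j/n')$. Now use $\log\binom Mx\le x\log(M/m)+m$ for $x\le m$, and its analogue for columns.

The second tool gives the power of (5). For bounded $\ell$ define
$$\Psi(\ell,s)=-(1-s)\log Pe^{-s\ell}-s\log Qe^{(1-s)\ell},\qquad v(\ell)=(P+Q)(\ell-Q\ell)^2+|P\ell-Q\ell|.$$

**Lemma 1.** *For all $\varepsilon,C_0>0$ there is $\delta>0$ with the following property. Let $J$, $s$ and $\ell$ be deterministic, with $|J|\le n$, $|J\cap J^*|\ge(1-\delta)n$, $|\ell|\le C_0$, and*
$$s\,v(\ell)\le C_0\Psi(\ell,s),\qquad n\Psi(\ell,s)\ge(1+\varepsilon)\big(s\log M+(1-s)\log m\big).$$
*Then each $i\in I^*$ has $E_i(J,(1-s)\ell)\ge M^{1+\varepsilon/2}$ with probability $1-o(1/m)$, uniformly in $(J,s,\ell)$.*

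*Proof.* Adding a constant to $\ell$ changes neither $\Psi$, $v$ nor $E_i$, so assume $Q\ell=0$. For $|t|\le1$, both $|\log Pe^{t\ell}|$ and $|\log Qe^{t\ell}|$ are at most $C|t|v$, where $C$ depends only on $C_0$. Thus $\Psi\le2Csv$, and so $nv\ge c\log M$.

Put $\omega=(1-s)\ell$. The row average of $e^\omega$ has mean $Qe^\omega+O(vn/N)$. Its terms are bounded and have variance $O(v)$. By Bernstein's inequality, it exceeds $e^{\delta v}Qe^\omega$ with probability at most $e^{-c\delta^2Nv}=o(1/M)$.

Outside this event, $\log E_i<u$ implies
$$(1-s)\sum_{j\in J}\ell(X_{ij})<u+|J|(\log Qe^\omega+\delta v).$$
Let $p_0$ be the probability of this inequality. Apply Markov's inequality to $\exp(-s\sum_J\ell)$, noting that at most $\delta n$ of the terms have law $Q$. This gives
$$(1-s)\log p_0\le su-|J|\Psi+C'\delta svn\le su-(1-C''\delta)n\Psi.$$
For $u=(1+\varepsilon/2)\log M$ and small $\delta$, we get $p_0\le m^{-1-\varepsilon/2}$. ∎

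### 4.3 Proof of Theorem 2

The estimator uses only ranks. After a randomized probability integral transform, we may therefore take $Q$ uniform on $[0,1]$. Put $g=dP/dQ$, $g_w=e^w/Qe^w$ and $dP_w=g_w\,dQ$.

**Step 0: preliminaries.** Condition (V) gives $\kappa=O(1)$. It says that $\int(g\log(g/g_w)-g+g_w)\,dQ\le\gamma\kappa$ for some $g_w\le e^V$. The integrand is nonnegative, and is at least $\frac12g\log g$ where $g>e^{2V+2}$. So (V) implies (U), and hence $\kappa\le Cd^2(P,Q)$.

For any density $g$, concavity in $s$ gives
$$1-Qg^{1-s}\ge\min(s,1-s)\,Q(\sqrt g-1)^2.\tag{11}$$
Considering $g\le4e^H$ and $g>4e^H$ separately, we also have, for all $g,g'\ge0$,
$$(1+g)\big([\log g']_H-[\log g]_H\big)^2\le C_H(\sqrt{g'}-\sqrt g)^2.\tag{12}$$

By assumption there are a small $\varepsilon>0$ and $s\le1-\varepsilon$ such that
$$mn\kappa\ge(1+3\varepsilon)h,\qquad n\psi(s)\ge(1+3\varepsilon)\big(s\log M+(1-s)\log m\big).$$
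The restriction on $s$ is harmless. Lowering $s$ to $1-\varepsilon$ decreases the right side and, by concavity, loses at most a factor $1-\varepsilon$ in $\psi$. By (11), $\psi(s)\ge cs\kappa$.

Fix a small $\gamma$, and then a large $r$ that is at least the $V$ of condition (V). Choose grid sizes with $m'/m$ and $n'/n$ in $[1-4/r,1-2/r]$, so that $T\kappa\ge(1+\varepsilon)h$. Fix a fold. Whp $\mathbf X'$ keeps at least $M/2$ rows, of which at least $m'$ are anomalous.

**Step 1: the scan.** We claim that whp, for all $S$ and all $w$ of variation at most $r$, with $t=|S\cap S^*|$,
$$\mathcal L(S,w)\le t\kappa-\tfrac t3d^2(P,P_w)+(1-\tau_S)h+o(T\kappa).\tag{13}$$

Normalize $w(0)=0$ and cut $[0,1]$ into $m+n$ equal intervals. On each, replace $w$ by its supremum, rounded up to a multiple of $1/(m+n)$. The resulting functions $w^+\ge w$ form a family of size $e^{O(m+n)}$, and $Q(w^+-w)=O(1/(m+n))=o(\kappa)$.

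Put $\varrho=mn/(MN)$ and $\zeta=\sqrt\varrho$. Whp the following hold for all $S$ and $w^+$:
$$\begin{aligned}
\textstyle\sum_{S\cap S^*}\log g&\le t\kappa+o(T\kappa),\\
\textstyle\sum_{S\cap S^*}\log(g_{w^+}/g)&\le-t\,d^2(P,P_{w^+})+O(m+n),\\
\textstyle\sum_{S\setminus S^*}\log g_{w^+}&\le(1-\tau_S)h-\zeta(T-t)\,d^2(Q,P_{w^+})+o(h).
\end{aligned}$$

For the first bound, $\min(\log g,H)$ has mean at most $\kappa$ and second moment at most $C_H\kappa$ under $P$. Bernstein's inequality controls its sums over all $2^{m+n}$ submatrices of $S^*$. The excess over $H$, summed over all of $S^*$, is controlled by (U) and Markov's inequality.

For the second, use $P\sqrt{g_{w^+}/g}=1-d^2(P,P_{w^+})/2$ and a union bound. For the third, use $Qg_{w^+}^{1-\zeta}\le1-\zeta d^2(Q,P_{w^+})$, which is (11), together with (10). Passing from $w^+$ to $w$ costs $o(T\kappa)$ and at most halves the $d^2$ terms.

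Finally, $\mathcal L(S,w)=\sum_S\log g_w-T\log\hat Qg_w$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the two groups of entries and integrate by parts. Uniformly in $w$,
$$\hat Qg_w-1=O(\varrho)\,Q[(g-1)(g_w-1)]+O_{\mathbb P}\big((MN)^{-1/2}\big).$$
Since $g_w$ is bounded, $|g-1||g_w-1|\le C_r[(\sqrt g-1)^2+(\sqrt{g_w}-1)^2]$. Therefore
$$|\log\hat Qg_w|\le C_r\varrho\,d^2(Q,P_w)+o(\kappa).\tag{14}$$
We have $Td^2(Q,P_w)\le(T-t)d^2(Q,P_w)+2td^2(P,P_w)+2t\kappa$ and $\varrho=o(\zeta)$. So the negative terms above absorb (14), which proves (13).

Now take a fixed $S\subset S^*$ and the function $w$ from (V). By Chebyshev's inequality, (14) and $\sqrt T=o(h)$, whp $\mathcal L(S,w)\ge(1-\gamma-o(1))T\kappa$. Comparing with (13), the maximizer satisfies
$$\frac{\varepsilon}{1+\varepsilon}(1-\tau_{\hat S})+\frac{\tau_{\hat S}\,d^2(P,P_{\hat w})}{3\kappa}\le2\gamma.\tag{15}$$

**Step 2: the score.** Put $\ell_H=[\log g]_H$. We have $Pg^{-s}=Qg^{1-s}=e^{-\psi(s)}\ge c$. Clipping increases the first quantity by at most $s\int_{g>e^H}g\log g\,dQ$. It increases the second by at most $e^{-\varepsilon H}Q(g<e^{-H})\le Ce^{-\varepsilon H}\kappa$. By (U) and $\psi(s)\ge cs\kappa$, we can fix an integer $H$, independent of $\gamma$ and $r$, such that
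$$\Psi(\ell_H,s)\ge(1-\varepsilon/4)\psi(s).$$

Take $r\ge H$, choose $l/r$ within $1/r$ of $1-s$, and put $\hat\ell=(l/r)[\hat w]_H/(1-s)$. In the rest of the proof, constants do not depend on $\gamma$ or $r$. By (12), (14) and (15),
$$(P+Q)\ell_H^2\le C\kappa,\qquad(P+Q)\Delta^2\le C(\gamma+r^{-2})\kappa,\quad\text{where }\Delta=\hat\ell-\ell_H.$$

At a point $\ell$ of the segment from $\ell_H$ to $\hat\ell$, the derivative of $\Psi$ in the direction $\Delta$ is $s(1-s)(P'\Delta-Q'\Delta)$. Here $P'\propto e^{-s\ell}P$ and $Q'\propto e^{(1-s)\ell}Q$. These tilts are bounded and $(P+Q)\ell^2\le C\kappa$, so $d(P',Q')\le C\sqrt\kappa$. By Cauchy–Schwarz,
$$|P'\Delta-Q'\Delta|\le d(P',Q')\sqrt{2(P'+Q')\Delta^2}\le C\kappa\sqrt{\gamma+r^{-2}}.$$
For small $\gamma$ and large $r$, it follows that $\Psi(\hat\ell,s)\ge(1-\varepsilon/2)\psi(s)$. The same Cauchy–Schwarz bound gives $v(\hat\ell)\le C\kappa$.

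**Step 3: conclusion.** Condition on $\mathbf X'$. The pair $(\hat\ell,s)$ satisfies the hypotheses of Lemma 1 with a $C_0$ that does not depend on $\gamma$ or $r$. By (15), so does $\hat J$, once $\gamma$ is small and $r$ is large.

The cutoff in Algorithm 1 is $M^{1+o(1)}$ for these tuning values. So whp every anomalous row in each of the $r$ folds is selected. Columns are symmetric, and Proposition 1 excludes false selections. ∎

### 4.4 Proof of Theorem 3(a)

The class may now be too large for any union bound, and we scan with a mixture likelihood ratio. This statistic is not additive over entries. The main difficulty is to show that no part of $S^*$ carries much more than its share of the evidence, simultaneously for exponentially many parts.

**Lemma 2.** *For every $\delta'>0$ there are $\lambda,\eta'>0$ such that the following holds for all large $T$ and all $x\ge0$. Let $G$ be a positive symmetric function of $T$ variables, with $Q^TG\le1$ and $G\le e^x$. Suppose that changing one variable changes $\log G$ by at most $\eta'$. Let $G_t$ be the conditional expectation of $G$ under $Q^T$ given $t$ of the variables. Then*
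$$Q^tG_t^{1+\lambda}\le\exp\{\lambda x(t/T+\delta')\}.$$

*Proof.* Put $p=1+\lambda$ and $a_t=\log Q^tG_t^p$, which is nondecreasing in $t$. Write $G_t=G_{t-1}u$. As a function of the last variable, $u$ has mean 1 and $|\log u|\le\eta'$. With $z=Q(u-1)^2$, Taylor's formula gives
$$Qu^p-1=(1+O(\eta'))\lambda pz/2,\qquad\mathrm{Ent}_Q(u^p)=(1+O(\eta'))p^2z/2,$$
where $\mathrm{Ent}(F)=\mathbb EF\log F-\mathbb EF\log\mathbb EF$. By symmetry and the subadditivity of entropy on product spaces (Boucheron, Lugosi and Massart, 2013, Chapter 4),
$$\mathrm{Ent}(G_t^p)\le t\,Q^{t-1}\big[G_{t-1}^p\mathrm{Ent}_Q(u^p)\big]\le(1+O(\eta'))\frac{pt}\lambda e^{a_t}(a_t-a_{t-1}).$$

For a lower bound, let $d\nu=e^{-a_t}G_t^p\,dQ^t$ and $K=\mathrm{KL}(\nu\|Q^t)=e^{-a_t}\mathrm{Ent}(G_t^p)$. Then $K=p\,\nu(\log G_t)-a_t$. Also $\nu(\log G_t)\le K$, because $Q^tG_t\le1$. Thus $a_t\le\lambda K$.

For $\lambda<1/4$ and small $\eta'$, the two bounds give $a_{t-1}\le a_t(1-(1-2\lambda)/t)$. Since $a_T\le\lambda x$, iteration yields
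$$a_t\le\lambda x\Big(\frac{t+1}{T+1}\Big)^{1-2\lambda}.$$
Now take $\lambda$ small. ∎

**Setup.** The model is dominated and the decision space is finite. By the minimax theorem (Le Cam, 1986, Chapter 2), it suffices to show that the Bayes risk tends to zero for every sequence of finitely supported priors on $(S^*,g)$. Decrease $\varepsilon$ so that $\Gamma_{\mathcal G}((1-\varepsilon)mn)\ge1+5\varepsilon$. Fix a large $r$ and put $\delta=6/r$.

Group the sizes according to the integer parts $a,b$ of $\log m$ and $\log n$ in base $1+1/r$. For each group and each of $r$ random folds, we will construct a pair $(\hat J,\omega)$ from $\mathbf X'$. Row $i$ is selected if $E_i(\hat J,\omega)\ge6Ma^2b^2/\alpha$ for some group. As in Proposition 1, whp there is no false selection.

Condition on the group of the true size, and let $\pi$ be the conditional law of $g$. The procedure for this group is tuned to one representative size. Within a group, $m,n,h$ and $\theta_{\rm loc}$ vary by factors $1+O(\delta)$. The margins below absorb this, so we use the same letters for the representative. Put
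$$m'=\lfloor(1-\tfrac4r)m\rfloor,\quad n'=\lfloor(1-\tfrac4r)n\rfloor,\quad t_1=\lfloor(1-\varepsilon)mn\rfloor,\quad t_2=\lfloor(1-\tfrac\varepsilon2)mn\rfloor,$$
and $B=B(t_1)\ge h/(mn)$. Whp the part of $S^*$ in $\mathbf X'$, still written $S^*$, has a top left $m'\times n'$ corner $S_0$. For a set $S$ of cells define
$$f(S)=\log\int\prod_{(i,j)\in S}g(X_{ij})\,\pi(dg).$$
Changing one entry changes $f$ by at most $3\eta$. Order cells lexicographically, and let $f_t$ be the value of $f$ on the first $t$ cells of $S_0$.

**Step 1: the evidence in $S_0$.** We claim that whp
$$f_T\ge(1+\varepsilon)h,\qquad f_{t_2}-f_{t_1}\ge(1-o(1))(t_2-t_1)B.\tag{16}$$
Given $g$, each $f_t$ has variance $O(\eta^2T)=o(h^2)$, by bounded differences. So it suffices to bound the conditional means.

Let $\pi'$ be $\pi$ conditioned on a set of mass $p_0$, and define $f'$ from $\pi'$. The mean of $f'_t-f_t$ under $\pi'$ is a Kullback–Leibler divergence, and lies in $[0,\log(1/p_0)]$. By the chain rule, the mean of $f'_t$ is $\sum_{u<t}\kappa_{\pi'}(u)$. Hence
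$$\mathbb E_{\pi'}f_T\ge TA(t_1)-\log(1/p_0),\qquad\mathbb E_{\pi'}(f_{t_2}-f_{t_1})\ge(t_2-t_1)B-\log(1/p_0).$$
Apply each inequality to the set of $g$ whose conditional mean falls short of the leading term by $\sqrt h$. That set has mass at most $e^{-\sqrt h}$, which proves (16).

**Step 2: the scan.** Let $\hat S$ maximize $f$ over the $m'\times n'$ submatrices of $\mathbf X'$. We claim that whp $\tau_{\hat S}\ge1-\delta$.

Let $x^*$ be the maximum of $f$ over those contained in $S^*$, rounded up to an integer. By (16), $x^*\ge(1+\varepsilon)h$. For each integer $x\ge(1+\varepsilon)h$, apply Lemma 2 to $G^x=\min(e^f,e^x)$ with $\delta'=\varepsilon\delta/8$.

The size of $S^*$ may depend on $g$. To handle this, regard its entries as a corner of a $2m'\times2n'$ array that is IID given $g$. Any $T$ cells of this array have joint density $e^f$ with respect to $Q^T$. Let $S'\subset S''$ be submatrices of the array, with $t$ and $T$ cells. Then
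$$\mathbb P\big(f(S'')\le x,\ G_t^x(S')\ge e^{(t/T+2\delta')x}\big)\le e^{-\lambda(t/T+2\delta')x}\,Q^t(G^x_t)^{1+\lambda}\le e^{-\lambda\delta'x}.$$
The sum over $x$ and over the $e^{O(m+n)}$ pairs $(S',S'')$ tends to zero. Every $S\cap S^*$ lies in some $m'\times n'$ submatrix $S''\subset S^*$, and $f(S'')\le x^*$. So whp, for all $S$,
$$G^{x^*}_{|S\cap S^*|}(S\cap S^*)\le e^{(\tau_S+2\delta')x^*}.$$

Given the anomalous entries, the other entries of $S$ are IID from $Q$. By Markov's inequality, the conditional probability that $f(S)\ge x^*-1$ is at most $\exp\{1-(1-\tau_S-2\delta')x^*\}$. If $\tau_S\le1-\delta$, this is at most $\exp\{1-(1-\tau_S)h-\varepsilon\delta h/2\}$. The claim follows from (10).

**Step 3: learning a score.** We cannot simply train on $\hat S$, which is contaminated and was chosen from the data. We train on all nearby submatrices and validate.

Call $S$ a neighbor of $\hat S$ if it is obtained by replacing at most $3\delta m$ rows and $3\delta n$ columns within $\mathbf X'$. By Step 2, whp $S_0$ is a neighbor. All neighbors then belong to the family $\mathcal N$ of submatrices within twice that distance of $S_0$. This family does not depend on the entries. It has $e^{O(\delta h)}$ members, each with $O(\delta mn)$ cells outside $S^*$.

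For each $S$ and each $t\in[t_1,t_2)$, compute the predictive density $g_t$ from the first $t$ cells of $S$. With $\|\cdot\|$ the norm of $L^2(Q)$, form the candidate
$$u=(g_t-1)\min\{1,\sqrt{2B}/\|g_t-1\|\}.$$
Then $Qu=0$, $|u|\le\eta$ and $\|u\|^2\le2B$. Define its gain as $W(u)=Pu-\|u\|^2/2$.

Some candidate from $S_0$ has a large gain. Indeed, $f_{t_2}-f_{t_1}$ is the sum over $t\in[t_1,t_2)$ of $\log g_t$ evaluated at the next cell. It differ from $\sum_tP\log g_t$ by a martingale of variance $o(h^2)$. By (16), whp $P\log g_t\ge(1-o(1))B$ for some $t$. Taylor's formula then gives
$$P(g_t-1)\ge(1-o(1))\big(B+\|g_t-1\|^2/2\big).$$
Whether or not $g_t-1$ is shrunk, this implies $W(u)\ge(1-o(1))B$.

Validate each candidate by its average $\bar u$ over the last $T-t_2\ge\varepsilon mn/4$ cells of its own submatrix. Given $(g,S^*)$, these cells are independent of $u$. The mean of $\bar u$ is $p_SPu$, where $p_S$ is the fraction of these cells in $S^*$. Use Bernstein's inequality, a union bound over $\mathcal N$ and $t$, and $h\le mnB$. Whp all candidates from $\mathcal N$ satisfy
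$$|\bar u-p_SPu|\le C\sqrt{\delta/\varepsilon}\,B.$$

Let $\hat u$ maximize $\bar u-\|u\|^2/2$ among candidates from neighbors of $\hat S$. Since $p_{S_0}=1$ and $0\le p_S\le1$, we obtain $P\hat u>0$ and
$$W(\hat u)\ge(1-C'\sqrt{\delta/\varepsilon})B.$$

**Step 4: conclusion.** Put $s=\sqrt{\log m}/(\sqrt{\log M}+\sqrt{\log m})\le1/2$, so that
$$s\log M+(1-s)\log m=s(1-s)\big(\sqrt{\log M}+\sqrt{\log m}\big)^2.$$
Taylor's formula gives $\Psi(\hat u,s)\ge s(1-s)(W(\hat u)-o(B))$. Also $v(\hat u)\le CW(\hat u)$, and by assumption
$$nB\ge(1+5\varepsilon)\big(\sqrt{\log M}+\sqrt{\log m}\big)^2.$$
Take $\hat J$ to be the columns of $\hat S$, and $\omega=(1-s)\hat u$. For large $r$, Lemma 1 shows that whp all anomalous rows are selected. Columns are symmetric. ∎

### 4.5 Proof of Theorem 3(b)

Draw $S^*$ uniformly and $g\sim\pi$. The mutual information between $S^*$ and $\mathbf X$ is at most $\sum_{u<mn}\kappa_\pi(u)$. So if the first term of $\Gamma_{\mathcal G}$ stays below 1, Fano's inequality gives the result.

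Otherwise, pass to a subsequence and transpose if necessary. There are $c>0$ and a prior with
$$n\kappa_\pi((1+\varepsilon)mn)\le(1-2c)\big(\sqrt{\log M}+\sqrt{\log m}\big)^2.$$
We will hide one ambiguous row among the anomalous rows and another among the ordinary rows.

**Revealed data.** Put $m_1=\lceil m/\log m\rceil$. By the pigeonhole principle, there is $t\ge mn$ with $t+(m_1+1)n\le(1+\varepsilon)mn$ and
$$\kappa_\pi(t+(m_1+1)n)-\kappa_\pi(t)=o(n^{-1}\log M).\tag{17}$$
Reveal $J^*$ and a random set of $m-m_1$ anomalous rows. Also reveal enough extra draws from $P$ to make $t$ in all.

Let $\bar g=1+u$ be the predictive density given these $t$ draws. By Markov's inequality, with probability at least $c$,
$$n\,Q(\bar g\log\bar g)\le(1-c)\big(\sqrt{\log M}+\sqrt{\log m}\big)^2.$$
We work on this event.

**A kernel.** Take $s$ as in Step 4 above. Let $K$ be the Markov kernel that keeps a point $y$ with probability $1-su_+(y)$, and otherwise redraws it from the density proportional to $u_-$. Since $Qu_+=Qu_-$, every density $g'$ within $\eta$ of 1 satisfies, pointwise,
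$$Kg'=g'-s\,u\,(1+O(\eta)).$$
Consequently, for every $g\in\mathcal G$,
$$n\,\mathrm{KL}(Kg\|g)\le(1-c/2)\log m,\qquad n\,\mathrm{KL}(K\bar g\|1)\le(1-c/2)\log M.\tag{18}$$

We use the following fact. Suppose one of $k$ IID draws from $\mu$, at a uniform position, is replaced by a draw from $\nu$. Then, for any $z>0$, the joint law changes in total variation by at most
$$2\nu(d\nu/d\mu>z)+\sqrt{z/k}.\tag{19}$$
This follows by truncating the averaged likelihood ratio at $z$ and bounding its variance.

**First change.** Choose an unrevealed anomalous row $i_1$ uniformly, and pass its entries in $J^*$ through $K$. Condition on $g$. By (18) and Chebyshev's inequality, the likelihood ratio of the changed row is whp at most $m^{1-c/3}=o(m_1)$. By (19), the joint law of the data and $I^*$ changes by $o(1)$.

**Second change.** Choose an ordinary row $i_2$ uniformly. Replace its entries in $J^*$ by $n$ fresh draws from $P$, passed through $K$. Let $\nu$ be their conditional law given the revealed data and the original anomalous rows, but not given $g$. The chain rule, data processing and (17) give
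$$\mathbb E\,\mathrm{KL}\big(\nu\,\|\,(K\bar g)^{\otimes n}\big)\le\sum_{j=0}^{n-1}\big[\kappa_\pi(t+m_1n+j)-\kappa_\pi(t)\big]=o(\log M).$$
This has two consequences. First, the log-likelihood ratio of $\nu$ to $(K\bar g)^{\otimes n}$ is $o_{\mathbb P}(\log M)$ under $\nu$. Second, events of probability at most $M^{-c'}$ under $(K\bar g)^{\otimes n}$ have vanishing probability under $\nu$.

By (18) and Bernstein's inequality, $\{\sum_j\log K\bar g(Y_j)>(1-c/3)\log M\}$ is such an event. Hence $d\nu/dQ^n\le M^{1-c/4}$ whp under $\nu$. By (19), the joint law of the data and $I^*$ again changes by $o(1)$.

After both changes, rows $i_1$ and $i_2$ are identically distributed and independent given $g$. Swapping their roles preserves the law of the experiment and changes $I^*$. So any estimator errs with conditional probability at least $1/2$. In the original model, its Bayes risk is at least $c/2-o(1)$. ∎

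### 4.6 Proofs of the corollaries

*Corollary 1.* The function $\Lambda''$ is continuous and positive on $[0,\bar\theta]$, with $\Lambda''(0)=1$. Each of $2\kappa/\theta^2$ and $2\psi(s)/(s(1-s)\theta^2)$ is a value of $\Lambda''$ on $[0,\theta]$. Hence $\Gamma\asymp\theta^2/\theta_0^2$, and the ratio tends to 1 if $\theta\to0$.

Since $g\le e^{\theta x}$, the integral in (U) is at most $H^{-1}\theta^2\int_{x>0}x^2e^{\bar\theta x}dQ$. So Remark 1 gives (V). The extra assumption makes $\theta_0\to0$, which gives the last statement. ∎

*Corollary 2.* Write $T=mn$ and $\rho_\theta(t)=t\theta^4/(t\theta^2+k)$. The left sides of (8) are the average of $\rho_\theta$ over $[0,T]$ and its value at $T$. For $c\ge1$ we have $\rho_{c\theta}\ge c^2\rho_\theta$ and $\rho_\theta(ct)\le c\rho_\theta(t)$. By (7), $2\kappa_\pi(t)=(1+o(1))\mathbb E\|g_t-1\|^2$, uniformly in $t$ and $\pi$.

For sufficiency, take any prior and put $\tilde\theta^2=\mathbb E\|\xi\|^2\ge\theta^2$. The vector $\hat\xi$ of the first $k$ empirical coefficients is unbiased, with total variance at most $(1+\eta)k/t$. By Cauchy–Schwarz,
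$$\mathbb E\|g_t-1\|^2\ge\frac{(\mathbb E\langle\hat\xi,\xi\rangle)^2}{\mathbb E\|\hat\xi\|^2}\ge\frac{\tilde\theta^4}{\tilde\theta^2+(1+\eta)k/t}\ge(1-\eta)\rho_\theta(t).\tag{20}$$
If $\theta\ge(1+\varepsilon)\theta_k$ with $\varepsilon$ small, then $\Gamma_{\mathcal G}((1-\varepsilon)T)\ge(1+\varepsilon)^2(1-\varepsilon)-o(1)$, and Theorem 3(a) applies.

For necessity, let $\theta\le(1-2\varepsilon)\theta_k$ and $\theta'=(1-\varepsilon)\theta_k$. If $k\le\log^2T$, then $\theta_k\sim\theta_0$, and a point mass at $\xi=(\theta',0,\dots,0)$ suffices. Otherwise, note that (8) and $\theta_k\to0$ give $k\le T^2$ and $\theta_k\ge T^{-1/2}$. Let
$$D=\big\{\xi\in\mathbb R^k:\ |\,\|\xi\|-\theta'|\le\varepsilon\theta_k/2,\ \|g-1\|_\infty\le\eta_0/2\big\}.$$
Under $\mathcal N(0,\theta'^2I/k)$, the complement of $D$ has probability smaller than any power of $1/T$. This follows from chi-squared concentration and from bounding $\|g-1\|_\infty$ by twice the maximum of $|g-1|$ over $O(k)$ grid points.

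Multiply this Gaussian density by $(1-T^3\,\mathrm{dist}(\xi,D))_+^2$ and normalize. The resulting prior lives on the class, within the ball $\|\xi\|\le\theta_k$. Up to errors smaller than any power of $1/T$, it has $\mathbb E\|\xi\|^2=\theta'^2$ and Fisher information of trace $J=k^2/\theta'^2$.

One observation has Fisher information of trace at most $k/(1-\eta)$. The van Trees inequality (Gill and Levit, 1995) therefore bounds the Bayes squared error below by $k^2/(tk/(1-\eta)+J)$. Subtracting this from $\mathbb E\|\xi\|^2$ gives
$$\mathbb E\|g_t-1\|^2\le\rho_{\theta'}(t)/(1-\eta)+o(1/T).$$
One of the inequalities in (8) is tight at $\theta_k$. So $\Gamma_{\mathcal G}((1+\varepsilon)T)\le(1+\varepsilon)(1-\varepsilon)^2+o(1)$, and Theorem 3(b) applies. The last statement of the corollary is read off from (8). ∎

*Corollary 3.* Here $\theta_0^2\asymp n^{-1}\log n$, and (8) gives $\theta_k^2\asymp\theta_0^2+\theta_0\sqrt k/n$. Fix a small $\delta$ and take $k=\lceil(\delta\theta)^{-1/\beta}\rceil$. The first $k$ coefficients have squared norm at least $(1-\delta^2)\theta^2$, and (20) applies to them. So recovery is possible if $\liminf\sqrt{1-\delta^2}\,\theta/\theta_k>1$.

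If $\beta\ge1/2$ and $\theta\ge\theta_0$, then $k=O(n/\log n)=o(mn\theta_0^2)$, so $\theta_k\sim\theta_0$. A point-mass prior gives the matching lower bound.

If $\beta<1/2$, put $\theta_*=(n^{-3}\log n)^{\beta/(4\beta+1)}$. The sufficient condition holds when $\theta$ is a large multiple of $\theta_*$. Conversely, take $k=\lfloor c\,\theta_*^{-1/\beta}\rfloor$ with $c$ small. Then $\theta_k\asymp\theta_*$ and $k^\beta\theta_k\le1$. The prior in the proof of Corollary 2 therefore lives in the Sobolev class, and it rules out $\theta\le\theta_k/2$. ∎

## 5 Conclusion and discussion

Under (V), ignorance of the size and of both distributions does not move the threshold for exact localization. For richer classes, with $Q$ known and under (7), Theorem 3 gives the exact price. Three questions remain.

**Strong signals in rich classes.** Without (7), we expect $B$ to be replaced by the Chernoff terms of (6), evaluated at the predictive density. We have not proved this.

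**Unknown noise in rich classes.** Theorem 3 takes $Q$ as known. When the class is so large that $Q$ cannot be learned from the whole matrix, there may be a further price.

**Computation.** The scan (4) is an exhaustive search, and the estimator in Theorem 3 comes from a minimax argument. Proposition 1 remains valid if (4) is replaced by any heuristic that uses only $\mathbf X'$, such as the alternating search of Shabalin et al. (2009). We have no power guarantee for that variant.
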